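\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{theorem}{THEOREM}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inp}{\rightarrow_p}
\newcommand{\ind}{\rightarrow_d}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{center}
\textbf{\Large A Pointwise Approach to Quasi-Posterior Normality}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
\begin{center}\textbf{Abstract}\end{center}
{\small This paper gives a one-page proof of the theorem of Chernozhukov and Hong (2003) that Quasi-posteriors built from general, possibly discontinuous, criterion functions are asymptotically normal in the total variation of moments norm. The assumptions are unchanged. The proof rests on one pointwise inequality, which follows from the convexity of the exponential function. It splits no integral and uses no dominated convergence, subsequences or preliminary rate of concentration. The conclusion is stronger than the original one: the localized density approaches the normal density uniformly, even after multiplication by $e^{|h|}$.}
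\vspace{.15in}
\hrule

\section{Introduction}

Many econometric criterion functions are hard to maximize but, once exponentiated, easy to sample from. Chernozhukov and Hong (2003), henceforth CH, turned this observation into the method of Laplace type estimators (LTE). Their large sample theory rests on their Theorem 1, a Bernstein--von Mises theorem with moments that requires neither a likelihood nor smoothness.

The usual proofs of such theorems treat the distance between the two densities as an integral to be estimated. They establish convergence for bounded values of the local parameter, and then show by a separate argument that the rest of the integral is negligible. This paper shows that it is easier to prove a stronger statement that contains no integral. A single inequality makes the difference of the densities both small and rapidly decreasing on the whole space. Convergence of every moment is then immediate.

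Section 2 explains the idea, fixes the definitions, and compares the argument with earlier ones. Section 3 states the assumptions, the theorem, and its consequence for point estimates. Section 4 concludes. The appendix contains complete proofs, which use no result of CH or of the other works cited.

\textbf{Notation.} $P^*$ and $P_*$ are outer and inner probability, and $\inp$, $\ind$, $o_p$, $O_p$ refer to $P^*$. We write ``wp $\to 1$'' when the inner probability of an event tends to one. The Euclidean norm is $|\cdot|$, and $B_\delta(x)$ is the closed ball with center $x$ and radius $\delta$.

\section{Quasi-Posteriors: Definition and Motivation}

\subsection{Motivation}

Up to a constant, the localized Quasi-posterior is $\phi e^{r}$, where $\phi$ is a normal density and $r$ is a remainder. Let $u=\sqrt n(\theta-\theta_0)$ and $b=c(1+|u|^2)$, with $c$ so small that $e^b\phi$ still has Gaussian tails. The assumptions of CH give $|r|\le \eps b$ on a fixed ball around $\theta_0$, with high probability. This bound is not small throughout the ball, since $b$ grows to order $n$ there. For that reason the ball is traditionally cut in two: an inner part where $r$ is small, and an outer part where both densities are small.

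The cut is unnecessary. For $0<\eps<1$, convexity of the exponential function gives
\begin{equation}\label{convex}
|r|\le \eps b\quad\Longrightarrow\quad |e^r-1|\le e^{\eps b}-1\le \eps e^{b}.
\end{equation}
Thus $\eps$ moves out of the exponent, and the error is at most $\eps$ times the function $e^b\phi$, which does not depend on $\eps$. The same bound covers the tail of $\phi$ outside the ball, where $\eps e^b\ge1$ for large $n$.

\subsection{Formal Definitions}

Let $L_n$ be a random criterion function on $\Theta\subset\R^d$, measurable in the parameter and in the data, and let $\pi$ be a prior density. The \textit{Quasi-posterior} is
$$
p_n(\theta)=\frac{e^{L_n(\theta)}\pi(\theta)}{\int_\Theta e^{L_n(t)}\pi(t)\,dt},\qquad\theta\in\Theta .
$$
Both $\pi$ and $p_n$ are set to zero outside $\Theta$.

\begin{definition}
Given a loss function $\rho$, an LTE is a minimizer $\widehat\theta$ over $\zeta\in\Theta$ of
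$\int_\Theta\rho(\sqrt n(\theta-\zeta))\,p_n(\theta)\,d\theta$.
\end{definition}

For a measurable function $g$ on $\R^d$, define the total variation of moments norm and a weighted supremum norm by
$$
\|g\|_{TVM(\alpha)}=\int_{\R^d}(1+|h|^\alpha)|g(h)|\,dh,
\qquad
\|g\|=\sup_{h\in\R^d}e^{|h|}|g(h)| .
$$
The second dominates the first for each $0\le\alpha<\infty$:
\begin{equation}\label{norms}
\|g\|_{TVM(\alpha)}\le\|g\|\int_{\R^d}(1+|h|^\alpha)e^{-|h|}\,dh .
\end{equation}

\subsection{Related Literature}

The proof in CH adapts Bickel and Yahav (1969) and Ibragimov and Has'minskii (1981). It estimates the integral separately over $|h|\le M$, $M\le|h|\le\delta\sqrt n$ and $|h|\ge\delta\sqrt n$, and is written out for a curvature matrix that does not depend on $n$. We keep three standard steps from it: completing the square, using identifiability away from $\theta_0$, and normalizing separately. The three integral estimates are replaced by the inequality (\ref{key}), which is checked at each point $\theta$ according to whether $\theta\in B_\delta(\theta_0)$.

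The simplest earlier argument known to us that derives the tail behavior from comparable conditions is that of Miller (2021, Theorem 4). It uses the generalized dominated convergence theorem, so it needs a pointwise limit, a dominating sequence, and the convergence of that sequence and of its integrals. It treats $\alpha=0$ for deterministic criteria with a cubic bound on the remainder and convergent curvature matrices. The setting of CH calls for further work, since there the remainder is controlled only in probability, on a ball that depends on the probability level, and the curvature need not converge. Inequality (\ref{key}) holds at each large $n$ and is unaffected by these features. It does the work of both the pointwise limit and the domination.

Other proofs obtain control of the tails from an additional hypothesis. Kleijn and van der Vaart (2012, Theorem 2.1) and Belloni and Chernozhukov (2009, Theorem 1) assume that the posterior concentrates. Ray, Avella Medina and Rush (2023) obtain convergence of moments by assuming a bound on a higher posterior moment. Brunel (2026) assumes log-concavity. None of these is assumed here.

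The ingredients of our proof are old. Measuring the remainder against $1+n|\theta-\theta_0|^2$ is done by CH themselves in proving their Proposition 1, and condition C.2 of Belloni and Chernozhukov (2009) has the same form. The quadratic bracketing of Spokoiny (2012) is a related idea. Bounds like (\ref{convex}) are familiar from error estimates for Laplace's method (Olver, 1968) and from proofs of the Berry--Esseen theorem (Feller, 1971, Chapter XVI). For smooth likelihoods, convergence of posterior densities uniformly on compact sets is classical (Schervish, 1995, Section 7.4). The contribution here is to notice that, in the norm $\|\cdot\|$, one such bound proves the whole theorem of CH. We have not seen the conclusion (\ref{sup}) stated under their assumptions.

\section{Large Sample Properties}

\subsection{Assumptions}

The following are Assumptions 1--4 of CH, with their numbering. The argument $\theta_0$ of $\Delta_n$, $J_n$ and $\Omega_n$ is suppressed.

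\begin{assumption}[\textbf{\textit{Parameter}}]
$\Theta\subset\R^d$ is compact and convex, and $\theta_0$ is an interior point of it.
\end{assumption}

\begin{assumption}[\textbf{\textit{Penalty Function}}] \mbox{}
\begin{itemize}
\item[\textbf{i.}] $\rho:\R^d\to\R_+$ vanishes at $0$ and nowhere else.
\item[\textbf{ii.}] $\rho$ is convex, with $\rho(h)\le1+|h|^p$ for some $p\ge1$.
\item[\textbf{iii.}] For each positive definite matrix $a$, the map $\xi\mapsto\int\rho(h-\xi)e^{-h'ah}\,dh$ has a unique minimizer in $\R^d$.
\item[\textbf{iv.}] The density $\pi$ is continuous and bounded away from zero on $\Theta$.
\end{itemize}
\end{assumption}

\begin{assumption}[\textbf{\textit{Identifiability}}]
To each $\delta>0$ there corresponds an $\eta>0$ such that, wp $\to1$,
$$
\sup_{\theta\in\Theta:\,|\theta-\theta_0|\ge\delta}\big(L_n(\theta)-L_n(\theta_0)\big)\le-\eta n .
$$
\end{assumption}

\begin{assumption}[\textbf{\textit{Expansion}}] \mbox{}
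\begin{itemize}
\item[\textbf{i.}] $L_n(\theta)-L_n(\theta_0)=(\theta-\theta_0)'\Delta_n-\frac n2(\theta-\theta_0)'J_n(\theta-\theta_0)+R_n(\theta)$.
\item[\textbf{ii.}] $\Omega_n^{-1/2}\Delta_n/\sqrt n\ind\mathcal N(0,I)$.
\item[\textbf{iii.}] The symmetric matrices $J_n$ and $\Omega_n$ are nonrandom, and their eigenvalues lie in a fixed compact subset of $(0,\infty)$.
\item[\textbf{iv.}] To each $\eps>0$ there correspond $\delta>0$ and $M>0$ with
\begin{align*}
\textrm{\textbf{(a)}}\quad&\limsup_{n}P^*\Big\{\sup_{M/\sqrt n\le|\theta-\theta_0|\le\delta}\frac{|R_n(\theta)|}{n|\theta-\theta_0|^2}>\eps\Big\}<\eps,\\
\textrm{\textbf{(b)}}\quad&\limsup_{n}P^*\Big\{\sup_{|\theta-\theta_0|\le M/\sqrt n}|R_n(\theta)|>\eps\Big\}=0 .
\end{align*}
\end{itemize}
\end{assumption}

\subsection{Discussion of Assumptions}

CH impose 4.i near $\theta_0$. We read it as the definition of $R_n$ on all of $\Theta$. This costs nothing, because 4.iv remains true when $\delta$ is reduced. Assumptions 2.i--iii are needed only for point estimates. In Theorem \ref{main}, Assumption 4.ii serves only to give $\Delta_n/\sqrt n=O_p(1)$.

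CH remark that, for a given $\alpha$, compactness of $\Theta$ can be traded for $\int|\theta|^\alpha\pi(\theta)\,d\theta<\infty$. Our argument covers this version too; see the remark after the proof of Theorem \ref{main}.

\subsection{Convergence in the Total Variation of Moments Norm}

Define the normalized score and the local parameter by
$$
U_n=J_n^{-1}\Delta_n/\sqrt n,\qquad h=\sqrt n(\theta-\theta_0)-U_n .
$$
As $\theta$ ranges over $\Theta$, $h$ ranges over a set $H_n$. Under the Quasi-posterior, $h$ has the density\footnote{CH print the Jacobian factor as $1/\sqrt n$, its value when $d=1$.}
$$
p_n^*(h)=n^{-d/2}\,p_n\big(\theta_0+(h+U_n)/\sqrt n\big),\qquad h\in\R^d .
$$
Let $\phi_n$ be the density of $\mathcal N(0,J_n^{-1})$, which CH denote by $p^*_\infty$.

\begin{theorem}[\textbf{\textit{Uniform Convergence and Convergence of Moments}}]\label{main}
If Assumptions 1, 2.iv, 3 and 4 hold, then
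\begin{equation}\label{sup}
\sup_{h\in\R^d}e^{|h|}\,|p_n^*(h)-\phi_n(h)|\inp0 .
\end{equation}
In particular, for every $0\le\alpha<\infty$,
\begin{equation}\label{tvm}
\int_{\R^d}(1+|h|^\alpha)\,|p_n^*(h)-\phi_n(h)|\,dh\inp0 .
\end{equation}
\end{theorem}

Theorem 1 of CH is (\ref{tvm}) with the integral restricted to $H_n$. Unlike any integral norm, (\ref{sup}) also locates the mode. If $\tilde h$ maximizes $p_n^*$, then $\phi_n(\tilde h)\ge\phi_n(0)-2\|p_n^*-\phi_n\|$, so $\tilde h\inp0$ by Assumption 4.iii. With a flat prior, this is the usual expansion $\sqrt n(\widehat\theta_{ex}-\theta_0)=U_n+o_p(1)$ of the extremum estimator.

\subsection{Limit Results for Point Estimates}

For completeness we also derive Theorem 2 of CH. Let $\xi_n$ be the minimizer over $\R^d$ of $\xi\mapsto\int\rho(h-\xi)\phi_n(h)\,dh$, which exists and is unique by Assumption 2.iii.

\begin{theorem}[\textbf{\textit{Limit Distribution of the LTE}}]\label{lte}
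If Assumptions 1--4 hold, then
$$
\sqrt n(\widehat\theta-\theta_0)=\xi_n+U_n+o_p(1),\qquad
\Omega_n^{-1/2}J_n\big(\sqrt n(\widehat\theta-\theta_0)-\xi_n\big)\ind\mathcal N(0,I).
$$
When $\rho$ is even, $\xi_n=0$.
\end{theorem}

CH deduce their results on confidence intervals (their Theorems 3 and 4) from these two theorems. We do not alter or repeat those deductions.

\section{Conclusion}

Under the assumptions of CH, the error in the normal approximation to the Quasi-posterior is, with high probability, at most a small multiple of $e^{-|h|}$ at every point. This follows from the convexity of the exponential function, and it gives convergence in all the total variation of moments norms at once.

\appendix
\section{Appendix of Proofs}

\subsection{Proof of Theorem \ref{main}}

The variables $\theta$, $u$ and $h$ are linked by $u=\sqrt n(\theta-\theta_0)=h+U_n$. By Assumptions 4.ii--iii, $U_n=O_p(1)$, and there are constants $c\in(0,1]$ and $C$ such that $\phi_n(h)\le Ce^{-3c|h|^2}$ for all $n$ and $h$. Put $b=c(1+|u|^2)$.

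Let $f_n(h)=0$ for $\theta\notin\Theta$. For $\theta\in\Theta$, let $r=R_n(\theta)+\log(\pi(\theta)/\pi(\theta_0))$ and
\begin{equation}\label{f}
f_n(h)=\phi_n(U_n)\,e^{L_n(\theta)-L_n(\theta_0)}\,\frac{\pi(\theta)}{\pi(\theta_0)}=\phi_n(h)\,e^{r}.
\end{equation}
The two expressions agree because Assumption 4.i reads
$L_n(\theta)-L_n(\theta_0)=\frac12U_n'J_nU_n-\frac12h'J_nh+R_n(\theta)$.
The first shows that $p_n^*=f_n/z_n$, where $z_n=\int f_n(h)\,dh$.

\medskip
\noindent\textbf{Part 1 (the inequality).} Fix $\eps\in(0,1)$. Take $\delta$ from Assumption 4.iv applied with $c\eps/2$. Reduce it until $B_\delta(\theta_0)\subset\Theta$ and $|\log(\pi(\theta)/\pi(\theta_0))|\le c\eps/2$ on this ball. Outside the two events in 4.iv, $|R_n(\theta)|\le\eps b/2$ on the ball. Take $\eta$ from Assumption 3. Then for all large $n$, with inner probability at least $1-\eps$,
$$
|r|\le\eps b\ \text{ on }B_\delta(\theta_0),\qquad
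L_n(\theta)-L_n(\theta_0)\le-\eta n\ \text{ on }\Theta\setminus B_\delta(\theta_0).
$$
On this event, once $n$ exceeds a nonrandom threshold,
\begin{equation}\label{key}
|f_n(h)-\phi_n(h)|\le\eps\,\big(e^{b}\phi_n(h)+e^{-|u|}\big)\qquad\text{for all }h\in\R^d .
\end{equation}
Indeed, for $\theta\in B_\delta(\theta_0)$ this follows from (\ref{convex}) and $f_n=\phi_ne^r$. For any other $\theta$, use $|f_n-\phi_n|\le\phi_n+f_n$ and note that for large $n$, by the first expression in (\ref{f}),
$$
\eps e^{b}\ge\eps e^{c\delta^2n}\ge1,
\qquad
e^{|u|}f_n(h)\le C\,\frac{\max_\Theta\pi}{\pi(\theta_0)}\,e^{\sqrt n\operatorname{diam}\Theta-\eta n}\le\eps .
$$

\medskip
\noindent\textbf{Part 2 (conclusion).} Multiply (\ref{key}) by $e^{|h|}$. Since $b\le c+2c|U_n|^2+2c|h|^2$ and $|h|-c|h|^2\le1/(4c)$, we get
$$
\|f_n-\phi_n\|\le\eps K_n,\qquad K_n=Ce^{\,c+1/(4c)+2c|U_n|^2}+e^{|U_n|},
$$
with inner probability at least $1-\eps$ for all large $n$. Here $\eps$ is arbitrary, and $K_n=O_p(1)$ does not depend on it. Hence $\|f_n-\phi_n\|\inp0$. By (\ref{norms}), $z_n\inp1$. As $\|\phi_n\|$ is bounded,
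$$
\|p_n^*-\phi_n\|\le\frac{\|f_n-\phi_n\|+|1-z_n|\,\|\phi_n\|}{z_n}\inp0 .
$$
This is (\ref{sup}), and (\ref{tvm}) follows from (\ref{norms}). \hfill$\blacksquare$

\medskip
\noindent\textbf{Remark} (Noncompact $\Theta$). Let $\Theta$ be any Borel set with $\theta_0$ in its interior. Suppose that Assumptions 3 and 4 hold, that the density $\pi$ is continuous and positive at $\theta_0$, and that $\int|\theta|^\alpha\pi(\theta)\,d\theta<\infty$. Then (\ref{tvm}) holds for this $\alpha$.

Indeed, compactness entered only in the last display of Part 1. Without it, the same event gives, for large $n$ and all $h$,
$$
|f_n(h)-\phi_n(h)|\le\eps e^b\phi_n(h)+Ce^{-\eta n}\pi(\theta)/\pi(\theta_0).
$$
Integrate against $1+|h|^\alpha$. In the second term use $dh=n^{d/2}d\theta$ and
$1+|h|\le\sqrt n\,(1+|U_n|)(1+|\theta-\theta_0|)$. For a constant $C'$ that depends on neither $\eps$ nor $n$,
$$
\|f_n-\phi_n\|_{TVM(\alpha)}\le C'\Big(\eps\,e^{2c|U_n|^2}+n^{(d+\alpha)/2}e^{-\eta n}(1+|U_n|)^\alpha\Big).
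$$
For large $n$ we have $n^{(d+\alpha)/2}e^{-\eta n}\le\eps$. The right side is then at most $\eps$ times an $O_p(1)$ variable that does not depend on $\eps$, and the rest of Part 2 applies with $\|\cdot\|_{TVM(\alpha)}$ in place of $\|\cdot\|$. $\square$

\subsection{Proof of Theorem \ref{lte}}

As in CH, we use the standard convexity argument for minimizers (see Pollard, 1991). For a density $q$ with $\|q\|<\infty$, let $Q_q(x)=\int\rho(h-x)q(h)\,dh$. By Assumption 2.ii, $Q_q$ is finite and convex, hence continuous. For two such densities and any $k>0$,
\begin{equation}\label{risk}
\sup_{|x|\le k}|Q_q(x)-Q_{\tilde q}(x)|\le\|q-\tilde q\|\int\big(1+(|h|+k)^p\big)e^{-|h|}\,dh .
\end{equation}
The vector $\widehat h=\sqrt n(\widehat\theta-\theta_0)-U_n$ minimizes $Q_{p_n^*}$ over $H_n$, and $\xi_n$ minimizes $Q_{\phi_n}$ over $\R^d$. We must show that $\widehat h-\xi_n\inp0$.

Every subsequence of the nonrandom matrices $J_n$ has a further subsequence with a positive definite limit, so we may assume $J_n\to J$. Let $\phi$ be the density of $\mathcal N(0,J^{-1})$, and let $\xi$ be the unique minimizer of $Q_\phi$. We have $\|\phi_n-\phi\|\to0$, because $\phi_n\to\phi$ uniformly on compact sets and all these densities are bounded by $Ce^{-3c|h|^2}$. By Theorem \ref{main}, $\|q_n-\phi\|\inp0$ both for $q_n=\phi_n$ and for $q_n=p_n^*$.

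Fix $t>0$. By continuity and uniqueness, the minimum of $Q_\phi$ on the sphere $|x-\xi|=t$ exceeds $Q_\phi(\xi)$. By (\ref{risk}), wp $\to1$ we have $Q_{q_n}(x)>Q_{q_n}(\xi)$ on this sphere, and then by convexity everywhere outside it. So any minimizer of $Q_{q_n}$ over a set containing $\xi$ lies in $B_t(\xi)$. The set $H_n$ contains $\xi$ wp $\to1$, since $\theta_0$ is interior and $U_n=O_p(1)$. Therefore $|\widehat h-\xi_n|\le2t$ wp $\to1$, which proves the expansion.

The limit law follows from Assumptions 4.ii--iii, because $\Omega_n^{-1/2}J_nU_n=\Omega_n^{-1/2}\Delta_n/\sqrt n$. If $\rho$ is even, so is $Q_{\phi_n}$, and its unique minimizer is $0$. \hfill$\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\small
\item Belloni, A. and V. Chernozhukov (2009). On the computational complexity of MCMC-based estimators in large samples. \textit{Annals of Statistics} 37, 2011--2055.
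\item Bickel, P. J. and J. A. Yahav (1969). Some contributions to the asymptotic theory of Bayes solutions. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 11, 257--276.
\item Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256.
\item Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. \textit{Journal of Econometrics} 115, 293--346. Archival version: arXiv:2301.07782.
\item Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Ibragimov, I. A. and R. Z. Has'minskii (1981). \textit{Statistical Estimation: Asymptotic Theory}. Springer.
\item Kleijn, B. J. K. and A. W. van der Vaart (2012). The Bernstein--von-Mises theorem under misspecification. \textit{Electronic Journal of Statistics} 6, 354--381.
\item Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \textit{Journal of Machine Learning Research} 22, 1--53. arXiv:1907.09611.
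\item Olver, F. W. J. (1968). Error bounds for the Laplace approximation for definite integrals. \textit{Journal of Approximation Theory} 1, 293--313.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \textit{Econometric Theory} 7, 186--199.
\item Ray, R., M. Avella Medina and C. Rush (2023). Asymptotics for power posterior mean estimation. arXiv:2310.07900.
\item Schervish, M. J. (1995). \textit{Theory of Statistics}. Springer.
\item Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \textit{Annals of Statistics} 40, 2877--2909.
\end{list}

\end{document}
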